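# How Much Can Humans Add to an Algorithm? Three Thresholds Determine the Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A designer who holds an algorithm's prediction may also ask a human decision maker for theirs. Agarwal, Hodson, Rambachan and Shang (2026) bound the value of doing so using data on the human's choices. When choices are monotone in the human's prediction, they give conditions under which the upper bound equals the value of perfect prediction and a condition under which it is smaller, but these leave a gap. We characterize the upper bound for every distribution of the data and every weight on the two errors. However many values the algorithm reports, it is enough to consider a human who draws a threshold at random from three values, and two values are not enough. The bound is therefore a linear program optimized over five scalars. We also find the bound in closed form under a fixed threshold. For binary algorithms, we give a closed-form necessary and sufficient condition for the monotone bound to be informative.

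## 1 Introduction

An algorithm that beats a judge or a physician may still be improved by asking what that person thinks. The gain is hard to measure, since records contain choices and not the predictions behind them. Agarwal, Hodson, Rambachan and Shang (2026), henceforth AHRS, study this problem in a model where a calibrated prediction is compared with a threshold that may vary across cases. Their Proposition 5.1 bounds what a designer can achieve with both the human's and the algorithm's predictions.

That proposition determines the lower bound exactly, but says less about the upper bound. Under a fixed threshold, it tells us when the upper bound falls short of perfect prediction, though not by how much. Under the weaker restriction of monotone choice behavior, it gives sufficient conditions on each side and leaves the remaining data undecided. AHRS then compute the bound numerically, from a bilinear program that gives the human's prediction 41 values.

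Our main result determines the upper bound under monotone choice behavior. Any pair of error rates that the data allow can be approached by a model whose threshold is independent noise with at most three values. This holds for any finite number of algorithmic predictions, and three is best possible. Given the three values and their probabilities, the remaining problem is linear. We thus obtain the exact bound, a necessary and sufficient condition for it to be informative, and a polynomial-time decision procedure.

Our other results are closed forms. Under a fixed threshold, the bound comes from evaluating one explicit function at no more than five points. Under monotone choice behavior, we strengthen the "excess reversal" test of AHRS. When the algorithm is a binary flag, we decide informativeness from four ratios of observed probabilities. Two examples show that both answers occur among the data that AHRS leave undecided.

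**Related Literature:** The model and the question come from AHRS, who build on Chan, Gentzkow and Yu (2022) and Rambachan (2024). Feng et al. (2019) also study how varying thresholds affect comparisons of humans with algorithms. We borrow three devices from AHRS. The proof of their Lemma 3 pairs risky individuals at one algorithmic prediction with safe individuals at another, and it breaks ties by mixing groups. Their footnote 13 splits individuals between choice probabilities to simplify the bound on the human's prediction alone. The pooling step in that footnote can destroy the information in the pair of predictions, so it does not settle the problem here.

Extreme-point arguments (Winkler, 1988; Kleiner, Moldovanu and Strack, 2021) are the usual route to solutions with few steps. Counting constraints in this way gives a number of thresholds that grows with the number of algorithmic predictions. We instead show that, in a model with as few thresholds as possible, a single algorithmic prediction is responsible for every intermediate choice probability.

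Other work tests for human information that an algorithm lacks (Alur et al., 2023), values an observed human signal (Shah, Mandal and Azhar, 2026), or studies an expert who faces an incompletely specified algorithm (Alonso, Gan and Hu, 2026). In our setting the algorithm is observed and the human's signal is latent.

## 2 The Threshold Model

This section recalls the framework of AHRS.

### 2.1 Setting and Observable Data

The data are the joint distribution $P$ of a choice $C\in\{0,1\}$, an algorithmic prediction $M$ in a finite set $\mathcal M$, and an outcome $Y^*\in\{0,1\}$. An individual with $C=1$ is *selected*. Write
$$p_{cy}(m)=P(C=c,M=m,Y^*=y),\qquad p_{cy}(-m)=\sum_{m'\ne m}p_{cy}(m'),$$
and let $\mu=P(Y^*=1)$ and $\mu_c=P(Y^*=1\mid C=c)$. As in AHRS, $|\mathcal M|\ge2$ and every $p_{cy}(m)$ is positive.

**Definition 1.** A *consistent threshold model* is a distribution $Q$ that extends $P$ by a prediction $H\in[0,1]$ and a threshold $T\in(0,1]$ such that
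$$C=\mathbf 1\{H\le T\},\qquad T\perp\!\!\!\perp(M,Y^*)\mid H,\qquad Q(Y^*=1\mid H)=H.$$
It has *monotone choice behavior* (MC) if $\rho(h)=Q(C=1\mid H=h)$ has a nonincreasing, left-continuous version with $\rho(0)=1$. It has a *fixed threshold* (FT) if $T$ is constant.

We call the threshold *independent* if $T\perp\!\!\!\perp(M,Y^*,H)$. An independent threshold implies MC.

We assume $\mu_1<\mu_0$ throughout. The only other data compatible with MC have $C\perp\!\!\!\perp(M,Y^*)$, and there the upper bound is known to be the value of perfect prediction (AHRS, Corollary 2.1 and Proposition 5.1).

### 2.2 The Value of Human Input

A designer observes $(M,H)$ and makes a possibly randomized decision $D\in\{0,1\}$. Its *errors* are $Q(D=1,Y^*=1)$ and $Q(D=0,Y^*=0)$. Let $\Phi^{\rm MC}$ be the closure of the set of pairs $\phi=(\phi_1,\phi_0)$ such that some rule, in some consistent MC model, has errors at most $\phi_1$ and $\phi_0$. Define $\Phi^{\rm FT}$ in the same way.

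At a weight $\lambda>1$, the designer maximizes $Q(D=1)-\lambda Q(D=1,Y^*=1)$. The upper bound on this value is
$$\overline V^{\rm MC}_\lambda=1-\mu-\min_{\phi\in\Phi^{\rm MC}}\big[(\lambda-1)\phi_1+\phi_0\big],\tag{1}$$
and likewise for FT. Perfect prediction is worth $1-\mu$. The bound is *informative* if it is smaller, which happens exactly when $(0,0)$ is not in the set.

The same sets give the bounds at a fixed selection rate $r$. The infimum of $Q(D=1,Y^*=1)$ at that rate is the least $\phi_1$ in the set with $\phi_1-\phi_0=r-(1-\mu)$. Indeed, a rule with smaller errors can be brought to rate $r$ by adding or dropping individuals at random.

To state what is known, let
$$\underline T=\max\Big\{\mu_1,\max_m\frac{p_{11}(m)}{p_{11}(m)+p_{10}(-m)}\Big\},\qquad \overline T=\min\Big\{\mu_0,\min_m\frac{p_{01}(-m)}{p_{01}(-m)+p_{00}(m)}\Big\}.$$
The proof of Proposition 5.1 in AHRS shows the following.

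- The FT bound is uninformative if and only if $\underline T\le\overline T$.
- The MC bound is uninformative if $\underline T\le\overline T$, or if there is *no reversal*: $P(C=1\mid M=m,Y^*=1)\le P(C=1\mid M=m',Y^*=0)$ for all $m,m'$.
- The MC bound is informative if some $m$ has an *excess reversal*:
$$p_{11}(m)p_{00}(m)-p_{10}(m)p_{01}(m)>P(M\ne m,Y^*=0)\,P(M\ne m,Y^*=1).\tag{2}$$

## 3 Bounding the Value of Human Input

We first describe when individuals who share a choice probability can be classified without error. We then stack such populations in order of choice probability and show that four of them are enough.

### 3.1 Separating Outcomes within a Population

A *population* has finitely many labels $l$. Each label carries a mass $x(l)\ge0$ with outcome one and a mass $y(l)\ge0$ with outcome zero. Write $X$ and $Y$ for the totals, $x(-l)=X-x(l)$ and $y(-l)=Y-y(l)$. The *outcome rate* is $X/(X+Y)$. A *separated group* is a population of positive mass in which no label carries both outcomes, so that the label reveals the outcome.

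For $t\in[0,1]$, consider two systems of inequalities:
$$\begin{aligned}U(t):&\quad(1-t)X\le tY,&&(1-t)x(l)\le t\,y(-l)\ \text{ for all }l,\\ L(t):&\quad tY\le(1-t)X,&&t\,y(l)\le(1-t)x(-l)\ \text{ for all }l.\end{aligned}$$
A population *fits in* $[a,b]$ if it satisfies $L(a)$ and $U(b)$. Both systems are preserved by scaling and adding populations. Moreover, $U(t)$ is preserved by raising $t$, and $L(t)$ by lowering it.

Call a label *dominant* if $x(l)y(l)>x(-l)y(-l)$. If this inequality holds even weakly for $l$, then no other label $l'$ is dominant, because
$$x(l')y(l')\le x(-l)y(-l)\le x(l)y(l)\le x(-l')y(-l').\tag{3}$$
If $l$ is dominant, put
$$\underline h=\frac{x(-l)}{x(-l)+y(l)}<\overline h=\frac{x(l)}{x(l)+y(-l)}.$$
If no label is dominant, let $\underline h=\overline h$ be the outcome rate.

**Lemma 1.** *For a population of positive mass and $0\le a\le b\le1$, the following are equivalent.*

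*i. It is a finite sum of separated groups with outcome rates in $[a,b]$.*

*ii. It fits in $[a,b]$.*

*iii. $a\le\underline h$ and $\overline h\le b$.*

For example, take the values of $M$ as labels. Then $\underline T$ is $\overline h$ for the selected population, and $\overline T$ is $\underline h$ for the unselected population.

### 3.2 The Sharp Upper Bound

To allow errors, we let the designer *concede* some individuals. They are counted as misclassified and receive labels of their own.

**Definition 2.** An *allocation with $n$ cutoffs* consists of cutoffs and choice probabilities
$$0=t_0\le t_1\le\dots\le t_n\le t_{n+1}=1,\qquad 1=z_0\ge z_1\ge\dots\ge z_n=0,$$
and masses $w_{jy}(m)\ge f_{jy}(m)\ge0$, for $j=0,\dots,n$, that satisfy two conditions.

i. Data: for all $m$ and $y$,
$$\sum_jz_jw_{jy}(m)=p_{1y}(m),\qquad\sum_j(1-z_j)w_{jy}(m)=p_{0y}(m).\tag{4}$$

ii. Fit: *layer* $j$ fits in $[t_j,t_{j+1}]$. Layer $j$ is the population in which label $m$ carries mass $w_{jy}(m)-f_{jy}(m)$ with outcome $y$, and an additional label $(m,y)$ carries only the mass $f_{jy}(m)$, with outcome $y$.

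Let $\Phi_n$ be the set of $\phi$ for which some such allocation concedes at most $\phi$, meaning $\sum_{j,m}f_{jy}(m)\le\phi_y$ for both $y$.

**Proposition 3.1.**

*i.* Monotone choice behavior. *$\Phi^{\rm MC}=\Phi_3$. Every pair in this set is approached by consistent models with an independent threshold that takes at most three values. For every $\lambda>1$,*
$$\overline V^{\rm MC}_\lambda=1-\mu-\min_{t_1,t_2,t_3,z_1,z_2}\ \min_{w,f}\ \sum_{j,m}\big[(\lambda-1)f_{j1}(m)+f_{j0}(m)\big],\tag{5}$$
*where the minimum is over allocations with three cutoffs. The bound is uninformative if and only if one of them has $f=0$.*

*ii.* Fixed threshold. *$\Phi^{\rm FT}=\Phi_1$.*

*iii.* Three values are needed. *There are data with $|\mathcal M|=2$ for which $\overline V^{\rm MC}_\lambda=1-\mu$, while the supremum over independent thresholds with at most two values is strictly smaller.*

The inner minimum in (5) is a linear program in $16|\mathcal M|$ variables. All of the nonconvexity lies in five scalars, whatever the size of $\mathcal M$.

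The proof removes layers one at a time. An intermediate layer can be divided between its two neighbors without changing the data, and the only obstacle to doing so is a dominant label. If two adjacent intermediate layers have different dominant labels, one of them can still be removed. If three consecutive intermediate layers share a dominant label, moving that label's mass among them shows that one can be removed. At most two intermediate layers remain.

**Corollary 3.1.** *For rational $P$, $\lambda$ and $v$, one can decide whether $\overline V^{\rm MC}_\lambda\ge v$ in time polynomial in the length of the input.*

## 4 When Is the Upper Bound Informative?

### 4.1 A Fixed Threshold

Define the shortfalls on the two sides of a threshold $t$ by
$$\Delta_1(t)=\max_m\big[(1-t)p_{11}(m)-t\,p_{10}(-m)\big]_+,\qquad\Delta_0(t)=\max_m\big[t\,p_{00}(m)-(1-t)p_{01}(-m)\big]_+.$$

**Proposition 4.1.** *Let $\mathcal T=\{\mu_1,\mu_0,\underline T,\overline T,1/\lambda\}\cap[\mu_1,\mu_0]$. For every $\lambda>1$,*
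$$\overline V^{\rm FT}_\lambda=1-\mu-\min_{t\in\mathcal T}\ \min\Big\{\frac{\lambda-1}{1-t},\frac1t\Big\}\big(\Delta_1(t)+\Delta_0(t)\big).$$

A shortfall arises when the individuals at one algorithmic prediction cannot all be paired with the opposite outcome at other predictions. The designer covers it with whichever error is cheaper.

### 4.2 Monotone Choice Behavior

**Proposition 4.2.** *If the MC bound is uninformative, then for all $m\ne m'$,*
$$p_{11}(m)p_{00}(m)-p_{10}(m)p_{01}(m)\le p_{10}(-m)\,p_{01}(-m),\tag{6}$$
$$p_{11}(m)p_{00}(m')\le p_{10}(-m)\,p_{01}(-m').\tag{7}$$
*If one prediction is dominant among the selected and a different one among the unselected, the MC bound is uninformative if and only if $\underline T\le\overline T$.*

Each factor on the right of (6) is strictly smaller than its counterpart in (2), so (6) sharpens the excess reversal test.

### 4.3 A Binary Algorithm

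Suppose the algorithm takes two values. Name them $1$ and $2$ so that $p_{11}(1)p_{00}(1)\ge p_{11}(2)p_{00}(2)$. For $m\in\{1,2\}$, define
$$s_m=\frac{p_{11}(m)\,p_{00}(-m)}{p_{01}(m)\,p_{10}(-m)},\qquad g_m=\frac{p_{10}(m)\,p_{01}(m)}{p_{11}(1)\,p_{00}(1)},\qquad F(g)=\frac{(1-s_1g)(1-s_2g)}{(1-s_1s_2g)^2}.$$

**Proposition 4.3.** *The MC bound is uninformative if and only if both of the following hold.*

*i. $s_1\le1$ and $s_2\le1$.*

*ii. If $g_1<1$ and $g_2<1$, then $g_1\ge F(g_2)$ or $g_2\ge F(g_1)$.*

In both examples below, there is a reversal, $\underline T=10/19>9/19=\overline T$, and there is no excess reversal. Proposition 5.1 of AHRS therefore decides neither.

**Example 1: an uninformative bound.** Let $(p_{11},p_{10},p_{01},p_{00})$ be $(20,7,14,10)/87$ at $m=1$ and $(3,18,9,6)/87$ at $m=2$. Then $s_1=s_2=10/21$, $g_1=0.49$ and $g_2=0.81$. Since $g_2\ge F(g_1)=(69/80)^2$, the MC bound is uninformative. The following allocation, in units of $1/87$, concedes nothing.

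| Layer | $z_j$ | $[t_j,t_{j+1}]$ | $w_{j1}(1)$ | $w_{j0}(1)$ | $w_{j1}(2)$ | $w_{j0}(2)$ |
|---|---|---|---|---|---|---|
| 0 | 1 | $[0,0]$ | 0 | 1 | 0 | 0 |
| 1 | 3/4 | $[0,1/2]$ | 24 | 4 | 0 | 24 |
| 2 | 1/4 | $[1/2,1]$ | 8 | 12 | 12 | 0 |
| 3 | 0 | $[1,1]$ | 2 | 0 | 0 | 0 |

No allocation with two cutoffs does so (Appendix A.2). Under a fixed threshold, $\overline V^{\rm FT}_2=1-\mu-19/870$. ▲

**Example 2: an informative bound.** Let the two vectors be $(20,7,14,10)/81$ and $(1,18,9,2)/81$. Then $s_1=s_2=10/63$, and $g_1,g_2$ are unchanged. Now $F(g_1)=(747/800)^2>g_2$ and $F(g_2)=(427/480)^2>g_1$, so the data rule out perfect prediction. ▲

## 5 Conclusion

Monotone choice behavior permits any amount of threshold noise, but the most favorable case for the designer needs only three threshold values. This yields the exact upper bound on the value of human input and closes the gap in Proposition 5.1 of AHRS.

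The results have two limitations. First, they concern identification and do not address sampling error. Second, the bound can be informative only if some prediction is dominant among the selected or the unselected, since otherwise $\underline T=\mu_1<\mu_0=\overline T$. The results therefore matter most for coarse outputs such as risk flags. They do not change the uninformative bounds that AHRS report for risk deciles in New York.

## A Proofs of the Main Results

### A.1 Proofs for Section 3

**Proof of Lemma 1.** In a separated group, each label has $x(l)=0$ or $y(-l)=Y$. The first inequality of $U(b)$ therefore implies the others, and similarly for $L(a)$. Adding over groups shows that (i) implies (ii). The inequalities for the totals, or for the dominant label, show that (ii) implies (iii).

Assume (iii). If $l$ is dominant, form two groups. The first joins the outcome-one mass of $l$ with the outcome-zero mass of all other labels, and the second contains the rest. Both are separated, and their rates are $\overline h$ and $\underline h$.

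Suppose no label is dominant. If $XY=0$, the population is already separated. Otherwise, the absence of a dominant label says that $x(l)/X+y(l)/Y\le1$ for all $l$. We use the supply–demand theorem (Gale, 1957): two probability vectors have a coupling on a set of allowed pairs if every set of labels has no more mass under the first than its allowed partners have under the second. Allow the pairs $(l,l')$ with $l\ne l'$. The condition holds for single labels by the inequality just noted, and larger sets have every label as a partner. So $x/X$ and $y/Y$ have such a coupling $\pi$. For each pair with $\pi(l,l')>0$, join mass $X\pi(l,l')$ of label $l$ and outcome one with mass $Y\pi(l,l')$ of label $l'$ and outcome zero. These groups are separated and have rate $X/(X+Y)$. □

Proposition 3.1 rests on three lemmas. Note that $\Phi_n$ is closed, since the allocations form a compact set. Adding an empty layer shows that $\Phi_n\subseteq\Phi_{n+1}$.

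**Lemma A1.** *The errors of any rule in a consistent MC model lie in $\Phi_n$ for some $n$. If the threshold is independent and takes at most $k$ values, they lie in $\Phi_k$.*

*Proof.* Write the decision as $D=\mathbf 1\{R\le d(M,H)\}$, with $R$ uniform and independent of everything else. Let $\Sigma=\{m:R\le d(m,H)\}$ and $S=(H,\Sigma)$. Given $S$, the outcome rate is $H$, the choice is independent of $(M,Y^*)$ and has mean $\rho(H)$, and $D=\mathbf 1\{M\in\Sigma\}$.

The data and the two errors are the expectation of a bounded finite-dimensional function of $S$, namely their conditional versions. Such an expectation lies in the convex hull of the values that the function takes on any set of probability one. We may therefore replace the law of $S$ by a finitely supported one, keeping the conditional distributions, the data and the errors.

Call the individuals at each support point a group, and concede those who are misclassified. Each group is then separated. Sort the groups into layers by decreasing $\rho(H)$, adding empty layers at $z=1$ and $z=0$ if needed. Condition (4) holds. Since $\rho$ is nonincreasing, there are cutoffs that separate the values of $H$ in consecutive layers. Lemma 1 then gives the fit condition.

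Under an independent threshold with at most $k$ values, $\rho$ takes at most $k-1$ values in $(0,1)$, so $k$ cutoffs suffice. □

Call layers $1,\dots,n-1$ *interior*.

**Lemma A2.** *Among all allocations that concede at most $\phi$, take one with the fewest cutoffs, $n$. Then $z_0>\dots>z_n$, every interior layer has a dominant label, and $n\le3$.*

*Proof.* If $z_j=z_{j+1}$, the sum of these two layers fits in $[t_j,t_{j+2}]$, and a cutoff can be dropped. So the $z_j$ are distinct.

For an interior layer $j$, define $\gamma\in(0,1)$ by $z_j=\gamma z_{j-1}+(1-\gamma)z_{j+1}$. To *dissolve layer $j$ at* $t\in[t_j,t_{j+1}]$, add a fraction $\gamma$ of it to layer $j-1$, add the rest to layer $j+1$, and replace the cutoffs $t_j,t_{j+1}$ by $t$. This preserves (4) and the conceded totals. By additivity, the enlarged layers still satisfy $L(t_{j-1})$ and $U(t_{j+2})$, respectively. Minimality therefore rules out the following:
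$$\text{enlarged layer }j-1\text{ satisfies }U(t)\ \text{ and enlarged layer }j+1\text{ satisfies }L(t).\tag{A1}$$

*Step 1: every interior layer has a dominant label.* Otherwise, by Lemma 1, some interior layer $j$ fits in $[t,t]$ for a $t\in[t_j,t_{j+1}]$. This is also true if the layer is empty. Dissolving it at $t$ gives (A1).

*Step 2: adjacent interior layers have the same dominant label.* Suppose layers $j$ and $j+1$ have dominant labels $m\ne m'$. We have $0<\overline h_j\le\underline h_{j+1}<1$. The odds of these two numbers are
$$\theta=\frac{x_j(m)}{y_j(-m)}\ \le\ \theta'=\frac{x_{j+1}(-m')}{y_{j+1}(m')}.$$
Define
$$\begin{aligned}\delta&=\theta y_j(m)-x_j(-m)=\theta Y_j-X_j,\\ \delta'&=x_{j+1}(m')-\theta'y_{j+1}(-m')=X_{j+1}-\theta'Y_{j+1}.\end{aligned}$$
Both are positive by dominance.

If $\delta'\le\delta$, dissolve layer $j+1$ at $t=\underline h_{j+1}$. The enlarged layer $j+2$ satisfies $L(t)$ by additivity. For the enlarged layer $j$, we need $X-\theta'Y\le0$ and $x(l)-\theta'y(-l)\le0$ for every $l$.

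- For the totals, the original layer $j$ contributes at most $-\delta$, and the added mass contributes $\gamma\delta'\le\delta$.
- For $l=m'$, the same bounds apply, since $x_j(m')-\theta'y_j(-m')\le x_j(-m)-\theta y_j(m)=-\delta$.
- For $l\ne m'$, both contributions are nonpositive. Layer $j$ satisfies $U(t)$, and $x_{j+1}(l)-\theta'y_{j+1}(-l)\le x_{j+1}(-m')-\theta'y_{j+1}(m')=0$.

If $\delta<\delta'$, dissolve layer $j$ at $t=\overline h_j$. The enlarged layer $j-1$ satisfies $U(t)$. For the enlarged layer $j+1$, we need $\theta Y-X\le0$ and $\theta y(l)-x(-l)\le0$ for every $l$.

- For the totals, the original layer $j+1$ contributes at most $-\delta'$, and the added mass contributes $(1-\gamma)\delta\le\delta'$.
- For $l=m$, the same bounds apply, since $\theta y_{j+1}(m)-x_{j+1}(-m)\le\theta'y_{j+1}(-m')-x_{j+1}(m')=-\delta'$.
- For $l\ne m$, layer $j+1$ satisfies $L(t)$, and $\theta y_j(l)-x_j(-l)\le\theta y_j(-m)-x_j(m)=0$.

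Either case gives (A1), a contradiction.

*Step 3: $n\le3$.* Suppose $n\ge4$. Then layers $1,2,3$ are interior and share a dominant label $m\in\mathcal M$. Abbreviate
$$x_j=x_j(m),\quad y_j=y_j(m),\quad u_j=y_j(-m),\quad v_j=x_j(-m).$$
Dominance says $x_jy_j>u_jv_j$. The odds of $\underline h_j$ and $\overline h_j$ are $v_j/y_j$ and $x_j/u_j$. Hence the orderings $\overline h_1\le\underline h_2$ and $\overline h_2\le\underline h_3$ read
$$x_1y_2\le u_1v_2,\qquad x_2y_3\le u_2v_3.\tag{A2}$$
In particular $u_1,v_2,u_2,v_3>0$.

Let $z_2=\gamma z_1+(1-\gamma)z_3$ and $(e_1,e_2,e_3)=(\gamma,-1,1-\gamma)$. Change only the masses of label $m$, to
$$x_j(\varepsilon)=x_j+\varepsilon x_1e_j,\qquad y_j(\varepsilon)=y_j+\varepsilon\gamma y_2e_j.$$
This preserves (4), because $\sum_je_j=\sum_jz_je_j=0$. The products in (A2) become
$$\begin{aligned}x_1(\varepsilon)y_2(\varepsilon)&=x_1y_2(1-\varepsilon^2\gamma^2),\\ x_2(\varepsilon)y_3(\varepsilon)&=x_2y_3+\varepsilon\big[\gamma(1-\gamma)x_2y_2-x_1y_3\big]-\varepsilon^2\gamma(1-\gamma)x_1y_2.\end{aligned}$$
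So (A2) continues to hold for all $\varepsilon\le0$ or for all $\varepsilon\ge0$.

Suppose it holds for $\varepsilon\le0$. Lower $\varepsilon$ until $x_j(\varepsilon)y_j(\varepsilon)=u_jv_j$ first holds for $j=1$ or $j=3$. This happens no later than the point at which a mass reaches zero. Before then, $m$ is dominant in all three layers, and the intervals $[\underline h_j,\overline h_j]$ of layers 1 and 3 shrink. By (A2) and Lemma 1, we have an allocation after resetting $t_2=\underline h_2$ and $t_3=\overline h_2$. By compactness we also have one at the stopping point. There, by (3), an interior layer has no dominant label. This allocation is also minimal, which contradicts Step 1.

Suppose instead that (A2) holds for $\varepsilon\ge0$. Raise $\varepsilon$ until $x_2(\varepsilon)y_2(\varepsilon)=u_2v_2$ first holds. Let $t$ have odds $x_2(\varepsilon)/u_2=v_2/y_2(\varepsilon)$. Both masses have fallen, so $t$ lies in the original interval $[\underline h_2,\overline h_2]\subseteq[t_2,t_3]$. By (3), the modified layer 2 has no dominant label, and it fits in $[t,t]$. Label $m$ remains dominant in the modified layers 1 and 3. By (A2), they satisfy $U(t)$ and $L(t)$, respectively.

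The modified layers 1 and 3 may violate their outer constraints, so they need not form part of an allocation. We use them only through the two sums
$$\text{layer }1+\gamma\cdot\text{layer }2,\qquad\text{layer }3+(1-\gamma)\cdot\text{layer }2,$$
which satisfy $U(t)$ and $L(t)$, respectively. These sums do not depend on $\varepsilon$. Dissolving the *original* layer 2 at $t$ therefore gives (A1), a contradiction. □

**Lemma A3.** *If $\phi\in\Phi_k$ and $\eta>0$, there is a consistent model with an independent threshold taking at most $k$ values in which some rule has errors at most $\phi+(\eta,\eta)$.*

*Proof.* Take the allocation of Lemma A2, which has $n\le k$ cutoffs. By Lemma 1, split each nonempty layer $j$ into separated groups with rates in $[t_j,t_{j+1}]$. In each group, let the designer select the individuals with $M=m$ exactly when label $m$ carries outcome-zero mass. Only conceded individuals are then misclassified. It remains to perturb the groups so that their rates are distinct and strictly ordered across layers. Moving mass within a layer does not affect (4).

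Let $r_j$ be the outcome rate of a nonempty layer $j$. If $n=1$, then $r_0=\mu_1<\mu_0=r_1$. An interior layer has a dominant label, so $t_j\le\underline h_j<r_j<\overline h_j\le t_{j+1}$. In all cases, the $r_j$ are strictly increasing and are positive for $j\ge1$.

Keep each group's total mass, and replace its composition by $1-\varepsilon$ times its own plus $\varepsilon$ times that of its layer. This leaves each layer unchanged and turns a group rate $h$ into $(1-\varepsilon)h+\varepsilon r_j$. Group rates are now strictly ordered across layers and positive outside layer 0.

If a layer contains only one outcome, merge its groups and let the designer classify it perfectly. In any other layer, every group now contains both outcomes. Arbitrarily small transfers of outcome-one mass among its groups make their rates distinct, since each tie defines a proper hyperplane in the space of transfers. Choose the transfers small enough to keep the strict ordering.

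Let $H$ be the rate of an individual's group. It is calibrated and identifies the group. For $j=1,\dots,n$, choose $\tau_j\in(0,1]$ weakly above the rates in layers $0,\dots,j-1$ and strictly below those in layers $j,\dots,n$. Let $T=\tau_j$ with probability $z_{j-1}-z_j$, independently of $(M,Y^*,H)$. An individual in layer $j$ is then selected with probability $z_j$, so the model is consistent by (4). For small perturbations, the designer's errors are at most $\phi+(\eta,\eta)$. □

**Proof of Proposition 3.1.** Lemmas A1 and A2 and the closedness of $\Phi_3$ give $\Phi^{\rm MC}\subseteq\Phi_3$. Lemma A3 gives the reverse inclusion, using thresholds with at most three values. Equation (5) then follows from (1). Lemmas A1 and A3 with $k=1$ give part (ii). Part (iii) is proved at the end of Appendix A.2. □

**Proof of Corollary 3.1.** We use the following fact. In a fixed number of real variables, one can list the realizable sign patterns of a family of integer polynomials, and decide first-order sentences about them, in time polynomial in their number, degree and bit size (Basu, Pollack and Roy, 2006, Chapter 11).

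Let $q\in\mathbb R^{15}$ collect the five scalars in (5) and ten totals: the mass of each outcome in each layer, and the two conceded masses. The objective and the inequalities for totals involve only $q$. Given $q$, the remaining constraints place the 16 variables of each $m$ in a separate polytope $K_m(q)$. By separation, the ten totals can be attained if and only if every $K_m(q)$ is nonempty and, for all $c\in\mathbb R^{10}$,
$$c\cdot(\text{totals})\le\sum_m\max_{K_m(q)}c\cdot(\text{contribution of }m).$$

Each maximum occurs at a vertex. By Cramer's rule, it is one of boundedly many rational functions of $(q,c)$ of bounded degree. The signs of boundedly many polynomials of bounded degree determine which one it is, and whether $K_m(q)$ is empty. List the sign patterns of these $O(|\mathcal M|)$ polynomials. On each pattern, clearing denominators turns the display into one polynomial inequality of degree $O(|\mathcal M|)$. The question is thus a sentence of polynomial size in 25 variables. □

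### A.2 Proofs for Section 4

**Proof of Proposition 4.1.** With one cutoff $t$, condition (4) makes layer 0 the selected individuals and layer 1 the unselected. The inequalities for totals say that $\mu_1\le t\le\mu_0$, and they imply those for the conceded labels. The remaining constraints are
$$\begin{aligned}(1-t)f_{01}(m)+tf_{00}(m)&\ge(1-t)p_{11}(m)-t\,p_{10}(-m),\\ (1-t)f_{11}(m)+tf_{10}(m)&\ge t\,p_{00}(m)-(1-t)p_{01}(-m).\end{aligned}$$
Since $t\ge\mu_1$, the first right side can be positive only if $m$ is dominant among the selected. It is also at most $\min\{(1-t)p_{11}(m),\,t\,p_{10}(m)\}$, so either variable can cover it alone without violating $f\le w$. The second constraint is symmetric.

The least cost at $t$ is therefore $\min\{(\lambda-1)/(1-t),1/t\}(\Delta_1(t)+\Delta_0(t))$. On $[\mu_1,\mu_0]$, the function $\Delta_1$ has a kink only at $\underline T$, and $\Delta_0$ only at $\overline T$. The first factor changes form only at $1/\lambda$. Between consecutive points of $\mathcal T$, the cost is a ratio of affine functions and hence monotone. □

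**Proof of Proposition 4.2.** Take an allocation with $f=0$. For any $m,m'$, possibly equal, put
$$a_{ij}=x_i(m)y_j(m'),\qquad b_{ij}=y_i(-m)x_j(-m'),\qquad c_{ij}=z_i(1-z_j).$$
For $i<j$ and $t=t_{i+1}$, layer $i$ satisfies $U(t)$ and layer $j$ satisfies $L(t)$. If $0<t<1$, multiplying the two label inequalities gives $a_{ij}\le b_{ij}$. If $t\in\{0,1\}$, then $a_{ij}=0$. Note also that $c_{ij}-c_{ji}=z_i-z_j$.

For $m=m'$, the left side of (6) is $\sum_{i,j}(c_{ij}-c_{ji})a_{ij}$. This is at most $\sum_{i<j}c_{ij}b_{ij}$, and hence at most the right side of (6), which is $\sum_{i,j}c_{ij}b_{ij}$.

For $m\ne m'$, we also have $a_{ij}\le b_{ji}$ for all $i,j$. For $i<j$, it follows that
$$c_{ij}a_{ij}+c_{ji}a_{ji}=(c_{ij}-c_{ji})a_{ij}+c_{ji}(a_{ij}+a_{ji})\le c_{ij}b_{ij}+c_{ji}b_{ji}.$$
Summing and adding the diagonal terms gives (7).

If $m$ is dominant among the selected and $m'\ne m$ among the unselected, (7) for this pair is the inequality $\underline T\le\overline T$. Conversely, that inequality makes the FT bound, and hence the MC bound, uninformative. □

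For the binary case, a *table* is a nonnegative vector $N=(N_{11},N_{10},N_{01},N_{00})$ indexed by choice and outcome. A *staircase* is a path from $(0,1)$ to $(1,0)$ in the $(h,\rho)$ square made of finitely many rightward and downward segments. Its *corners* are the points where it turns. It *carries* $N$ if $N$ is a nonnegative combination of the tables
$$\psi(h,\rho)=\big(\rho h,\ \rho(1-h),\ (1-\rho)h,\ (1-\rho)(1-h)\big)$$
at its points. Since $\psi$ is affine on each segment, the corners and the two endpoints suffice.

Put
$$A=\big(p_{11}(1),p_{10}(2),p_{01}(1),p_{00}(2)\big),\qquad B=\big(p_{11}(2),p_{10}(1),p_{01}(2),p_{00}(1)\big).$$
Thus $A$ describes the individuals with $(M,Y^*)\in\{(1,1),(2,0)\}$, and $B$ describes the rest. When $f=0$, a layer fits in an interval exactly when each of these two parts is empty or has its outcome rate in the interval. An allocation with $n$ cutoffs and $f=0$ therefore exists if and only if some staircase with at most $n$ vertical segments carries both $A$ and $B$.

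Two symmetries preserve staircases. *Transposition*, $(h,\rho)\mapsto(\rho,h)$, exchanges $N_{10}$ and $N_{01}$. It fixes $s_1,s_2$ and exchanges $g_1,g_2$. *Rotation*, $(h,\rho)\mapsto(1-h,1-\rho)$, reverses the entries of a table.

**Lemma A4.** *If a staircase carries two tables, so does a staircase with at most four corners.*

*Proof.* We show how to reduce the number of corners when there are five consecutive ones, $V_1,\dots,V_5$. After a rotation, assume the segment $V_1V_2$ is horizontal. Represent both tables using corners and endpoints, and consider the parts placed on $V_1,\dots,V_5$.

Rescale each coordinate affinely so that $V_1=(0,1)$ and $V_5=(1,0)$. This acts linearly and invertibly on tables, since a table records the moments of $(1,h,\rho,h\rho)$. Let $\theta,\zeta\in(0,\infty)$ be the odds of the two coordinates of $V_3$. The five tables $\psi(V_i)$ are proportional to
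$$(0,1,0,0),\quad(\theta,1,0,0),\quad(\theta\zeta,\zeta,\theta,1),\quad(\zeta,0,1,0),\quad(0,0,1,0).$$
The coefficient on the third must be $N_{00}$. They therefore generate a table $N$ if and only if
$$\theta N_{00}\le N_{01},\qquad\zeta N_{00}\le N_{10},\qquad\theta\zeta N_{00}\le N_{11},\qquad N_{11}\le\theta N_{10}+\zeta N_{01}-\theta\zeta N_{00}.\tag{A3}$$

If both parts have $N_{00}=0$, replace $V_2,V_3,V_4$ by the single corner $(1,1)$, which removes two corners. Otherwise, raise $\theta$ until the first or third inequality binds for a part with $N_{00}>0$. The fourth inequality is preserved because of the second.

If the third binds, next move $(\theta,\zeta)$ with $\theta\zeta$ held fixed. For the part where it binds, the fourth inequality follows from the first two. For the other part, the right side of the fourth inequality is convex in $\theta$, so it is nondecreasing in one of the two directions. Move in that direction until the first or second inequality binds for a part with $N_{00}>0$.

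After a transposition, we may thus assume that the second inequality binds for one part. That part puts no weight on $V_1$ or $V_2$. The weight of the other part on these two corners is a multiple of $\psi(V)$ for one point $V$ between them.

Return to the original coordinates, and let $V_0$ be the corner or endpoint before $V_1$. Replace the path from $V_0$ to $V_3$ by one that goes right, then down through $V$, then right. The new staircase carries both tables. This stretch had at least three corners and now has at most two. □

**Proof of Proposition 4.3.** Define the outcome odds
$$a_1=A_{11}/A_{10},\quad a_2=A_{01}/A_{00},\quad b_1=B_{11}/B_{10},\quad b_2=B_{01}/B_{00}.$$
Then
$$s_1=\frac{a_1}{a_2},\qquad s_2=\frac{b_1}{b_2},\qquad g_2=\frac{b_2}{a_1},\qquad s_1s_2g_1g_2=\frac{A_{00}B_{11}}{A_{11}B_{00}}\le1,$$
where the last inequality is our naming convention.

*Necessity.* Condition (i) is (7). Suppose $g_1,g_2<1$. A staircase with at most four corners has at most five segments. By Lemma A4 and transposition, we may therefore assume that $A$ and $B$ are carried with two cutoffs, whose odds are $\theta_1\le\theta_2$ in $[0,\infty]$.

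Selected individuals lie in layers 0 and 1, and unselected individuals in layers 1 and 2. Hence $\theta_1\le b_2<a_1\le\theta_2$. The odds $\zeta$ of $z_1$ are positive and finite, since otherwise a single cutoff would give $a_1\le b_2$. Put
$$\sigma=\max\{\theta_1,b_1\}\in[b_1,b_2],\qquad\tau=\min\{\theta_2,a_2\}\in[a_1,a_2].$$
We claim that
$$A_{11}-\sigma A_{10}\le\zeta(\tau-\sigma)A_{00},\qquad B_{00}-\frac{B_{01}}\tau\le\frac1\zeta\Big(\frac1\sigma-\frac1\tau\Big)B_{11}.\tag{A4}$$
Let $\xi_y$ be the unselected mass of $A$ in layer 1 with outcome $y$. The part of $A$ in layer 0 has odds at most $\sigma$, so $A_{11}-\sigma A_{10}\le\zeta(\xi_1-\sigma\xi_0)$. If $\tau=\theta_2$, then $\xi_1-\sigma\xi_0\le(\tau-\sigma)\xi_0\le(\tau-\sigma)A_{00}$. If $\tau=a_2$, then $\xi_1-\sigma\xi_0\le A_{01}-\sigma A_{00}=(\tau-\sigma)A_{00}$, because the part of $A$ in layer 2 has odds at least $\sigma$. This proves the first inequality. The second is the first applied to the rotation of $B$.

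Both left sides in (A4) are positive. Multiplying the inequalities gives
$$1\le s_1s_2g_1g_2\,\frac{(\tau-\sigma)^2}{\sigma(1-\sigma/a_1)(\tau-b_2)}.\tag{A5}$$
As a function of $\tau$, and also as a function of $1/\sigma$, the fraction is the square of an affine function divided by a positive affine function. It is therefore convex in each. So (A5) also holds at one of the four points $(\sigma,\tau)=(b_1,a_2),(b_1,a_1),(b_2,a_2),(b_2,a_1)$. At the last it reads $s_1s_2g_1\ge1$, which is false. At the other three it reads, respectively,
$$g_1\ge F(g_2),\qquad g_2\ge\frac{1-s_1g_1}{1-s_1s_2g_1},\qquad g_2\ge\frac{1-s_2g_1}{1-s_1s_2g_1}.\tag{A6}$$
The two fractions in (A6) lie in $(0,1]$ and have product $F(g_1)$. Each of the last two inequalities thus implies $g_2\ge F(g_1)$. This proves (ii).

*Sufficiency.* If $g_1,g_2\ge1$, then $a_1\le b_2$ and $b_1/a_2=s_1s_2g_2\le1$. The intervals $[a_1,a_2]$ and $[b_1,b_2]$ intersect, and a single cutoff with odds in both carries $A$ and $B$.

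Otherwise, since $F\le1$ on $[0,1)$, we may transpose so that $g_2<1$ and $g_1\ge F(g_2)$. Take two cutoffs with odds $\sigma=b_1$ and $\tau=a_2$. Choose $\zeta>0$ so that the first inequality in (A4) is an equality. The second then holds, because (A5) does. We have
$$A=A_{00}(\tau\zeta,\zeta,\tau,1)+(A_{10}-\zeta A_{00})(\sigma,1,0,0).$$
The last coefficient is nonnegative, since $\zeta A_{00}=A_{10}(a_1-\sigma)/(a_2-\sigma)$. With $\kappa=\min\{B_{00},B_{10}/\zeta\}$, we also have
$$B=\kappa(\sigma\zeta,\zeta,\sigma,1)+(B_{10}-\kappa\zeta)(\sigma,1,0,0)+(0,0,B_{01}-\kappa\sigma,B_{00}-\kappa).$$
The last table lies in the final layer provided $B_{01}-\kappa\sigma\ge\tau(B_{00}-\kappa)$. If $\kappa=B_{00}$, this is $b_2\ge b_1$. If $\kappa=B_{10}/\zeta$, it is the second inequality in (A4). The staircase therefore carries both tables. □

**Proof of Proposition 3.1(iii).** In Example 1, the displayed allocation shows that $(0,0)\in\Phi_3$. If $(0,0)$ were in $\Phi_2$, the necessity argument above would apply without transposition, so one of the inequalities in (A6) would hold. But $g_1=0.49<(301/400)^2=F(g_2)$, and both fractions in (A6) equal $69/80>0.81=g_2$. Hence $(0,0)$ is not in the closed set $\Phi_2$. By Lemma A1, the value under independent thresholds with at most two values is bounded away from $1-\mu$. □
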